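# Regularising against Symmetric Label Noise: The Necessity of Being Submodular

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularisation is the usual defence against noisy labels. Van Rooyen, Menon and Williamson (2015) showed that, as $\ell_2$ regularisation grows, the minimiser of a convex potential approaches that of the unhinged loss, which is robust to symmetric label noise (SLN). They concluded that strong regularisation passes this robustness on to most learners. We determine when regularisation really does so. An $\ell_2$ constraint works only if the potential is already unhinged on the range of the scores. Otherwise, however tight the constraint, any noise can raise the error from near 0 to near 1. There are nevertheless regularisers that make *every* strictly convex potential robust at *every* strength: the Lovász extensions of submodular functions, such as total variation. Our main result is that, among homogeneous regularisers with a free intercept, there are no others, even for one potential and one noise rate. The corresponding answer for the kernel SVM is the graph Laplacians.

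## 1 Regularising against symmetric label noise

In SLN learning, each training label is flipped with a fixed probability, and the learner is judged on clean data. Long and Servedio (2010) showed that this defeats every convex potential over linear scorers, with or without $\ell_1$ regularisation.

Van Rooyen, Menon and Williamson (2015), henceforth vRMW, call a learner *SLN-robust* if noise leaves its clean error unchanged. They proved that the unhinged loss $1-yv$ has this property, and that a strongly regularised SVM inherits it (their Proposition 7). They also proved that the solution for any twice differentiable convex potential tends in direction to the unhinged solution as $\ell_2$ regularisation grows (their Proposition 8). This suggests that one can keep a standard loss, and obtain robustness from the *regulariser*.

In this paper, we find how far that idea can be taken. It fails for $\ell_2$ at every finite strength, except in the cases that reduce to the unhinged loss for constraints (Proposition 1), and always for logistic and exponential losses with penalties (Proposition 2). Tuning the strength does not restore accuracy, whatever the norm (Proposition 3). With a strictly convex potential, the only robust norm balls are lookup tables (Proposition 4).

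The idea does succeed for *submodular* regularisers. These make a strictly convex potential classify as the unhinged loss does along the whole regularisation path (Proposition 5). We prove that submodularity is also *necessary* (Proposition 6), and give the analogous characterisation for the SVM (Proposition 7). Finally, we show that no submodular regulariser can strongly prefer halfspaces to random labellings (Proposition 8).

Earlier characterisations of SLN-robustness concern the loss (vRMW). Results involving regularisation are approximate (Patrini et al., 2016) or asymptotic (Shoham et al., 2021). Mansour et al. (2022) trace the failure of convex potentials to the linear model class, and Long and Servedio (2022) show that the unhinged solution can be robust yet inaccurate. The level-set argument behind Proposition 5 is not new (Hochbaum, 2001; Chambolle, 2005; Bach, 2013), nor is classification by minimum cuts (Blum and Chawla, 2001). To our knowledge, the link with label noise and the necessity results are new.

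## 2 Background and problem setup

### 2.1 Scorers, potentials and noise

Let $D$ be a distribution on $\mathcal X\times\{\pm1\}$. A scorer $s:\mathcal X\to\mathbb R$ has $\phi$-risk $L^D_\phi(s)=\mathbb E\,\phi(Ys(X))$. Its error $L^D_{01}(s)$ counts a zero score as half a mistake. As in vRMW, all risks are population risks.

A *convex potential* is a convex, non-increasing, differentiable $\phi:\mathbb R\to[0,\infty)$ with $\phi'(0)<0$ and $\phi(+\infty)=0$. We scale it so that $\phi'(0)=-1$, and write $p=-\phi'$. If $\phi$ is strictly convex, then $p$ is positive, continuous and strictly decreasing, with $p(+\infty)=0$. Examples are the logistic loss $\log(1+e^{-2v})$ and the exponential loss $e^{-v}$. We also consider the hinge loss $(1-v)_+$.

Flipping labels with probability $\rho\in(0,1/2)$ turns $D$ into $\bar D$. Put
$$\tau=1-2\rho,\qquad \psi(v)=(1-\rho)\phi(v)+\rho\,\phi(-v).$$
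Then $L^{\bar D}_\phi=L^D_\psi$. The function $\psi$ is convex and coercive, with $\psi'(0)=-\tau$. For strictly convex $\phi$ it has a unique minimiser $v^*>0$, and $v^*\to0$ as $\rho\to1/2$.

When $\mathcal X$ is finite, write $a_x=D(x,+1)$, $b_x=D(x,-1)$ and $m_x=a_x-b_x$. Noise multiplies $m$ by $\tau$, and
$$L^D_{01}(s)=\tfrac12-\tfrac12\sum_x m_x\operatorname{sign}s_x. \tag{1}$$
For a vector $\nu$ and a set $A$, we write $\nu(A)=\sum_{x\in A}\nu_x$.

### 2.2 SLN-robustness with constraints and with penalties

**Definition 1 (vRMW).** A pair $(\phi,\mathcal F)$ is *SLN-robust* if, for all $D$ and $\rho$, the minimisers of $L^D_\phi$ and of $L^{\bar D}_\phi$ over $\mathcal F$ have the same set of errors on $D$.

Here and below, equality is required only when both problems have minimisers. For penalties we are more generous, and let the learner retune to a known noise rate.

**Definition 2.** A pair $(\phi,\Omega)$ is *path-robust at rate $\rho$* if every $\lambda>0$ has a $\lambda'>0$ with the following property. For all $D$, the minimisers of $L^D_\phi+\lambda\Omega$ and of $L^{\bar D}_\phi+\lambda'\Omega$ have the same set of errors on $D$. The pair is *path-robust* if this holds at every rate.

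## 3 Strong regularisation does not confer SLN-robustness

All proofs are in Appendix A.

### 3.1 An $\ell_2$ constraint helps only losses that are already unhinged

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, $d\ge2$, and let $\mathcal F_r=\{x\mapsto\langle w,x\rangle:\|w\|_2\le r\}$. If $\phi$ is affine on $[-r,r]$, then $(\phi,\mathcal F_r)$ is the unhinged learner, and so is SLN-robust. In every other case, robustness fails as badly as it can.

**Proposition 1.** *Pick $r>0$, and a convex potential or hinge loss $\phi$ that is not affine on $[-r,r]$. For all $\rho\in(0,1/2)$ and $\epsilon\in(0,1)$, there is a $D$ on which every clean minimiser over $\mathcal F_r$ has error at most $\epsilon$, and every noisy minimiser has error at least $1-\epsilon$.*

Thus the hinge loss is robust exactly when $r\le1$, which is the range found by vRMW. The logistic and exponential losses are robust for no radius. Penalising these two losses does no better.

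**Proposition 2.** *Let $\phi$ be the logistic or exponential loss, and pick any $\lambda,\lambda'>0$. The conclusion of Proposition 1 holds for the minimisers of $L^D_\phi+\frac\lambda2\|w\|_2^2$ and $L^{\bar D}_\phi+\frac{\lambda'}2\|w\|_2^2$.*

This does not contradict the limit theorem of vRMW. Two directions may be arbitrarily close while almost all the mass lies between their decision boundaries.

### 3.2 Tuning the strength does not help, for any norm

One might hope that *some* strength gives an accurate classifier under noise. An oracle cannot find one.

**Proposition 3.** *Pick any norm on $\mathbb R^d$, $d\ge2$, any convex potential or hinge loss, $\rho\in(0,1/2)$ and $\epsilon\in(0,1)$. There is a linearly separable $D$ on three points such that, for all $r>0$ simultaneously, every noisy minimiser over $\{\|w\|\le r\}$ has error at least $1-\epsilon$. For large $r$, every clean minimiser has error $0$.*

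This extends the $\ell_1$ result of Long and Servedio (2010) to all norms and to the entire regularisation path.

### 3.3 The only robust norm balls are lookup tables

Now allow arbitrary features and an arbitrary norm. On a finite $\mathcal X$ with $|\mathcal X|\ge 2$, the scorers then form a compact convex set $\mathcal F=-\mathcal F\subset\mathbb R^{\mathcal X}$. Call two instances *duplicates* if their evaluation maps on $\mathcal F$ are linearly dependent.

**Proposition 4.** *Let $\phi$ be a strictly convex potential, and suppose there are no duplicates. Then $(\phi,\mathcal F)$ is SLN-robust if and only if $\mathcal F$ has non-empty interior and every outward normal at any $s\in\mathcal F$ vanishes wherever $s$ does. Such an $\mathcal F$ is closed under setting any score to zero.*

Such a class forces no generalisation: scoring all unseen instances as zero is always optimal. Robustness passes to subsets of $\mathcal X$, so the result also restricts infinite instance spaces. For a kernel ball on two instances with invertible Gram matrix $K$, the normal at $s$ is $K^{-1}s$. Hence a kernel ball can be robust only if any two feature vectors are parallel or orthogonal. The Gaussian kernel fails at every radius.

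## 4 Submodular regularisers: robust at every strength, and uniquely so

From now on $\mathcal X$ is finite, and the intercept is not penalised.

**Definition 3.** A *regulariser* is a function $\Omega:\mathbb R^{\mathcal X}\to[0,\infty]$ that agrees with a convex function $\omega:\mathbb R^{\mathcal X}\to\mathbb R$ on a polyhedral cone $C$ and is $+\infty$ elsewhere. We require, for some $q\ge1$, that
$$\Omega(ts+b\mathbf 1)=t^q\,\Omega(s)\qquad(t>0,\ b\in\mathbb R).$$

This covers $\Omega(s)=\inf\{\|w\|^q: s=\langle w,\Phi(\cdot)\rangle+b\}$ for any features and any norm. It also covers graph penalties, Lipschitz seminorms and shape constraints.

Let $G:2^{\mathcal X}\to[0,\infty]$ satisfy $G(\emptyset)=G(\mathcal X)=0$. It is *submodular* if $G(A\cup B)+G(A\cap B)\le G(A)+G(B)$. Its *Lovász extension*
$$\Omega_G(s)=\int_{\mathbb R}G(\{s>t\})\,dt$$
is then convex (Lovász, 1983). A graph cut gives the total variation $\sum_{\{x,y\}}W_{xy}|s_x-s_y|$.

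### 4.1 Submodular regularisers unhinge every strictly convex potential

Write $L^D_{01}(A)$ for the error of predicting $+1$ exactly on $A$.

**Proposition 5.** *Let $G$ be submodular, $\phi$ a strictly convex potential, and $s$ a minimiser of $L^D_\phi+\lambda\Omega_G$. Then $\{s>0\}$ and $\{s\ge0\}$ both minimise*
$$L^D_{01}(A)+\lambda G(A). \tag{2}$$
*On the support of $D$, $s_x>0$ if and only if $x$ lies in every minimiser of (2), and $s_x<0$ if and only if it lies in none. Hence $(\phi,\Omega_G)$ is path-robust, with $\lambda'=(1-2\rho)\lambda$.*

For $s\in[-1,1]^{\mathcal X}$, the penalised unhinged risk is the integral of (2) over the level sets $\{s>t\}$, $|t|<1$. So the agreement with the unhinged classifier, which is only a limit for $\ell_2$, holds here at every $\lambda$, up to ties. The classifier is also accurate, in that it minimises penalised 0-1 error.

The noise rate need not be known. Setting $\lambda$ proportional to $\|m\|_1$, computed from the observed distribution, performs the rescaling automatically.

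### 4.2 No other regulariser is robust

Our main result is the converse.

**Proposition 6.** *For any regulariser $\Omega$, the following are equivalent.*

1. *$(\phi,\Omega)$ is path-robust at some rate $\rho\in(0,1/2)$, for some strictly convex potential $\phi$.*
2. *$(\phi,\Omega)$ is path-robust for every strictly convex potential $\phi$.*
3. *$\Omega$ is the Lovász extension of a submodular function.*

Intuitively, nearly certain labels can drive the clean scorer to any shape at a large scale. Noise flattens all of these confident scores to the single value $v^*$. If the decision boundary is to stay put, the regulariser must exert the same force on it in both cases. That force can therefore depend only on a level set of the scorer.

We note two consequences. First, no penalty of degree $q>1$ is path-robust unless it vanishes on its domain. This excludes kernel logistic regression with every non-constant feature map.

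Second, take $\omega=0$. The sets of finite cost then form a lattice, and so are the up-sets of a preorder. Thus *a polyhedral cone containing the constants is SLN-robust exactly when it consists of all scorers monotone in some preorder*. The "if" direction reflects a classical property of isotonic regression (Barlow et al., 1972). If such a cone contains a linear space that separates instances, it must be $\mathbb R^{\mathcal X}$. So among these cones, the unrestricted class in Proposition 2 of vRMW is the only robust enlargement of the affine scorers.

Homogeneity cannot simply be dropped. Take two instances of masses $M_1,M_2$, the logistic loss, and $\Omega(s)=\log\cosh(s_1-s_2)$. Minimising over $s_1$ at $s_2=0$ shows that the optimal $s_2$ has the sign of $m_2+\lambda m_1/(M_1+\lambda)$, and symmetrically for $s_1$. Noise preserves both signs.

### 4.3 The SVM is robust exactly for graph Laplacians

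The hinge loss is not strictly convex, and it admits some quadratic penalties. A kernel SVM with a positive definite Gram matrix and a free intercept has $\Omega(s)=\frac12s^\top Qs$, where $Q$ is positive semidefinite and its null space is the constants.

**Proposition 7.** *For such a $Q$, the hinge loss is path-robust at some rate, or equivalently at every rate, if and only if $Q$ is a graph Laplacian, that is, $Q_{xy}\le0$ for all $x\ne y$.*

### 4.4 The price of robustness

vRMW observed that obtaining robustness from a rich function class seems to carry a statistical cost. Every regulariser allowed by Proposition 6 has a cost of this kind.

**Proposition 8.** *Let $\mathcal X\subset\mathbb R^d$ consist of unit vectors with pairwise inner products at most $1/2$. There are such sets of size $\lfloor e^{d/16}\rfloor$. Let $H=\{x:\langle g,x\rangle>0\}$ for a standard Gaussian $g$, and let $R$ be a uniformly random subset of $\mathcal X$. For every submodular $G$,*
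$$\mathbb E\,G(R)\le2\,\mathbb E\,G(H).$$

So if all halfspaces cost at most $B$, then at least half of all labellings cost at most $4B$. By Sauer's lemma, those labellings form a class of VC dimension $e^{\Omega(d)}$. This bounds the capacity of the regulariser; we do not claim a lower bound on sample complexity.

## 5 Conclusion and future work

We have shown that no strength of $\ell_2$ regularisation makes the logistic or exponential loss SLN-robust. Among homogeneous regularisers with a free intercept, the robust ones for strictly convex potentials are exactly the submodular ones. It remains open to classify non-homogeneous penalties, and to decide whether approximate robustness forces approximate submodularity.

## Appendix A: Proofs of results in main body

Lemmas 9 and 10 are in §A.1. We repeatedly use the following construction for a strictly convex potential. Given vectors $u,\nu$ and numbers $B_x>|\nu_x|$, set
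$$a_x=\frac{B_x+\nu_x}{p(u_x)},\qquad b_x=\frac{B_x}{p(-u_x)}. \tag{3}$$
These masses are positive, and $\sum_x[a_x\phi(s_x)+b_x\phi(-s_x)]$ has gradient $-\nu$ at $s=u$.

**Proof of Proposition 1.** Since $\phi$ is not affine on $[-r,r]$, there is a $v\in(0,r)$ such that $\phi$ is differentiable at $\pm v$ and $\kappa=\frac12(p(-v)-p(v))>0$. Put $h=\sqrt{1-v^2/r^2}$. Pick $t\in(0,1]$ with $\psi'<0$ on $(-\infty,2tr]$, so that also $\phi'<0$ there. Use three instances:

- $te_1$, positive, with mass $1$;
- $(v/r)e_1+he_2$, with mass $\mu$ split equally between the labels;
- $e_2$, positive, with mass $\mu\kappa h$.

For small $\mu>0$, both risks strictly decrease in $w_1$ throughout the ball. Their minimisers therefore lie on the sphere, and so are unique. The only multiple of $e_1$ that can be a minimiser is $re_1$.

At $re_1$, the derivative of the clean risk in $w_2$ is $\mu\kappa h-\mu\kappa h=0$. So $re_1$ is the clean minimiser. The corresponding noisy derivative is $(1-\tau)\mu\kappa h\ne0$. So the noisy minimiser is not a multiple of $e_1$. Scale the total mass to $\epsilon$ and apply Lemma 9. ∎

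**Proof of Proposition 2.** For both losses,
$$a\,p(v)-b\,p(-v)=P(v)\big[(a-b)-(a+b)\tanh v\big],$$
with $P=1$ for the logistic loss and $P=\cosh$ for the exponential loss. Put masses $M_1=\epsilon/3$ and $M_2=2\epsilon/3$ on $e_1$ and $e_2$. For small $v>0$, split them between the labels so that $m_i=M_i\tanh v+\lambda v/P(v)$. The clean minimiser is then $v(e_1+e_2)$.

The noisy minimiser $\bar v_1e_1+\bar v_2e_2$ satisfies
$$\tau m_i-M_i\tanh\bar v_i=\lambda'\bar v_i/P(\bar v_i),\qquad i=1,2.$$
Suppose $\bar v_1=\bar v_2$. Subtracting the equations shows that both equal $T(v)=\operatorname{artanh}(\tau\tanh v)$. Consequently
$$\tau\lambda v/P(v)=\lambda'T(v)/P(T(v)).$$
Both sides are analytic on $\mathbb R$. As $v\to\infty$, the right side has a finite positive limit, while the left tends to $\infty$ or $0$. So the identity fails for some arbitrarily small $v>0$. For such $v$ the two minimisers are linearly independent, and Lemma 9 applies. ∎

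**Proof of Proposition 3.** Let $u$ be an exposed point of the unit ball. Choose $z$ with $\langle u,z\rangle=1$ and $\langle w,z\rangle<1$ for every other $w$ in the ball. Pick $n\ne0$ with $\langle u,n\rangle=0$, and write $\alpha=\langle w,z\rangle$, $\beta=\langle w,n\rangle$. The minimisers of $\psi$ form an interval $[v_1,v_2]\subset(0,\infty)$. Fix $\kappa$ with $\frac{v_2-v_1}{v_2+v_1}<\kappa<1$.

Let $D$ put mass $\epsilon/2$ on each of $z\pm n$ and mass $1-\epsilon$ on $\delta(n-\kappa z)$, all labelled positive. Any $w$ with $\alpha=1$ and $\kappa<\beta<1$ separates the data. So the optimal clean risk tends to $0$ as $r\to\infty$, and clean minimisers eventually make no mistakes. The noisy risk is
$$\tfrac\epsilon2\big[\psi(\alpha+\beta)+\psi(\alpha-\beta)\big]+(1-\epsilon)\,\psi(\delta(\beta-\kappa\alpha)).$$

We claim that for small $\delta$, every noisy minimiser at every radius has $\beta<\kappa\alpha$. Otherwise, there are $\delta_k\to0$, radii $r_k\to r\in[0,\infty]$, and minimisers $w_k$ with $\beta_k\ge\kappa\alpha_k$.

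Suppose $r=0$. Subtract $\psi(0)$ from the risk of $r_kw$ and divide by $r_k$. The result converges to $-\epsilon\tau\langle w,z\rangle$, uniformly on the unit ball. Hence $w_k/r_k\to u$, contradicting $\beta_k\ge\kappa\alpha_k$.

Suppose $r>0$. By coercivity, a subsequence of $(\alpha_k,\beta_k)$ has a limit $(\alpha,\beta)$, with $\alpha\le r$ and $\beta\ge\kappa\alpha$. Comparison with $\min(r_k,v_1)u$ gives
$$\psi(\alpha)\le\tfrac12[\psi(\alpha+\beta)+\psi(\alpha-\beta)]\le\psi(\min(r,v_1)).$$
If $r\ge v_1$, then $\alpha\pm\beta\in[v_1,v_2]$, so $\beta<\kappa\alpha$. If $r<v_1$, then $\alpha=r$, because $\psi$ strictly decreases up to $v_1$. In that case $w_k\to ru$ and $\beta=0$. Both cases are contradictions. ∎

**Proof of Proposition 4.** ($\Rightarrow$) Suppose $\mathcal F$ has empty interior. Then the evaluation maps are linearly dependent. A minimal dependent set gives a relation $s(x_0)=\sum_{i=1}^k\alpha_is(x_i)$ on $\mathcal F$, with every $\alpha_i\neq0$. As there are no duplicates, $k\ge2$.

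The projection $\mathcal F'$ of $\mathcal F$ onto $x_1,\dots,x_k$ is a symmetric convex body in $\mathbb R^k$. Since $k\ge2$, it has a boundary point $u$ with $\sum_i\alpha_iu_i=0$. Let $\nu\ne0$ be an outward normal there. With the masses (3), the clean minimiser is $u$, whatever the $B_i$.

Take $\rho$ so near $1/2$ that $[-v^*,v^*]^k\subset\mathcal F'$. The noisy minimiser $\bar u$ is then the unconstrained one, so $\bar u_i$ is a strictly increasing function of $a_i/b_i$. If $\nu_i\ne0$, this ratio varies with $B_i$. We can therefore arrange $\sum_i\alpha_i\bar u_i\ne0$.

Now add a small mass at $x_0$, split equally between the labels. The clean score at $x_0$ remains zero, and the noisy score remains nonzero. This contradicts Lemma 10 on $\{x_0,\dots,x_k\}$. So $\mathcal F$ has non-empty interior.

Next, suppose a normal $\nu$ at $u\in\mathcal F$ has $u_x=0\ne\nu_x$. With the masses (3), the clean minimiser is $u$, and $m_x\ne0$. For $\rho$ near $1/2$ the noisy minimiser is unconstrained, so its score at $x$ is nonzero. This again contradicts Lemma 10.

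($\Leftarrow$) Fix $x$, and let $\mathcal F_x=\mathcal F\cap\{s_x=0\}$. Since $0$ is interior to $\mathcal F$, Hahn–Banach extends each supporting functional of $\mathcal F_x$ to a normal of $\mathcal F$ at the same point. By hypothesis, its $x$-coordinate is zero. Hence $\mathcal F$ lies in the cylinder over $\mathcal F_x$. That is, $\mathcal F$ is closed under zeroing $s_x$.

It follows that every normal $\nu$ at $s$ has $\nu_xs_x\ge0$. At a minimiser, $a_xp(s_x)-b_xp(-s_x)=\nu_x$ for some such normal. On the support of $D$, the left side is strictly decreasing in $s_x$ and equals $m_x$ at zero. Thus $s_x>0$ implies $m_x>0$, and $s_x<0$ implies $m_x<0$. If $s_x=0$, then $m_x=\nu_x=0$. So $\operatorname{sign}s_x=\operatorname{sign}m_x$, which noise preserves. ∎

**Proof of Proposition 5.** We follow the standard level-set argument (Bach, 2013). Optimality gives $\nu\in\partial\Omega_G(s)$ with $\lambda\nu_x=a_xp(s_x)-b_xp(-s_x)$. Hence $m_x-\lambda\nu_x$ has the sign of $s_x$ on the support of $D$, and is zero off it.

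Since $\Omega_G$ is homogeneous of degree one and ignores constants, we have $\nu(A)\le G(A)$ for all $A$, $\nu(\mathcal X)=0$, and $\langle\nu,s\rangle=\Omega_G(s)$. As $\langle\nu,s\rangle=\int\nu(\{s>t\})\,dt$, every level set $A$ of $s$ has $\nu(A)=G(A)$. So for any $A$,
$$\lambda G(A)-m(A)\ \ge\ \sum_{x\in A}(\lambda\nu_x-m_x)\ \ge\ \sum_{x:\,s_x>0}(\lambda\nu_x-m_x),$$
with equality for $\{s>0\}$ and $\{s\ge0\}$. The left side is (2), up to a constant.

Any minimiser $A$ makes the second inequality tight. On the support of $D$, it therefore lies between $\{s>0\}$ and $\{s\ge0\}$. This gives the description of the signs. Replacing $(m,\lambda)$ by $(\tau m,\tau\lambda)$ leaves the minimisers of (2) unchanged. ∎

**Proof of Proposition 6.** Proposition 5 gives $3\Rightarrow2$, and $2\Rightarrow1$ is trivial. Assume statement 1. Subgradients exist throughout $C$, since $\partial\Omega=\partial\omega+N_C$, where $N_C$ is the normal cone. Each $\nu\in\partial\Omega(s)$ satisfies
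$$\nu(\mathcal X)=0,\qquad\langle\nu,s\rangle=q\,\Omega(s). \tag{4}$$

*Claim. Let $f\in C$ be non-constant, $A=\{f>\min f\}$, and $\nu\in\partial\Omega(f)$. Then $\mathbf 1_A\in C$ and $\nu(A)=\Omega(\mathbf 1_A)$.*

We may assume $\min f=0$. Let $Z=\mathcal X\setminus A$.

*Step 1: make $cf$ the clean solution.* Fix $B>\|\nu\|_\infty$. For $c\ge1$, use the masses (3) with $u=cf$ and all $B_x=B$. Then $b_x\le B$ everywhere, and $a_x-b_x=\nu_x$ on $Z$. On $A$, $a_x\to\infty$ as $c\to\infty$. Since $c^{q-1}\nu\in\partial\Omega(cf)$, the scorer $cf$ minimises
$$\sum_x[a_x\phi(s_x)+b_x\phi(-s_x)]+c^{1-q}\,\Omega(s).$$

Pad one point of $Z$ with equal positive and negative mass, raising the total to any sufficiently large $W=W(c)$. Padding contributes no gradient at a zero score, so $cf$ stays optimal. Dividing by $W$ gives a distribution, with strength $\lambda=c^{1-q}/W$.

Fix the $\lambda'$ that Definition 2 assigns to this $\lambda$, and put $\bar\lambda=W\lambda'$. It depends only on $c$ and $W$. By Lemma 10, the noisy minimiser $\bar s$ vanishes on $Z$. The padding again contributes no gradient, so $\bar s$ minimises the unpadded objective
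$$\sum_x[a_x\psi(s_x)+b_x\psi(-s_x)]+\bar\lambda\,\Omega(s). \tag{5}$$
Thus some $\bar\nu\in\partial\Omega(\bar s)$ has $\bar\lambda\bar\nu_x=-a_x\psi'(\bar s_x)+b_x\psi'(-\bar s_x)$. On $Z$ this equals $\tau\nu_x$. By (4),
$$\bar\lambda\,\bar\nu(A)=\tau\,\nu(A). \tag{6}$$

*Step 2: noise flattens the solution.* Compare $\bar s$ in (5) with the constant scorer $v^*$, which has no penalty. This gives
$$\sum_xa_x[\psi(\bar s_x)-\psi(v^*)]\le|\mathcal X|\,B\,\psi(-v^*).$$
Every term on the left is non-negative, and $a_x\to\infty$ on $A$. Hence $\bar s\to v^*\mathbf 1_A$ as $c\to\infty$. Since $C$ is a closed cone, $\mathbf 1_A\in C$.

*Step 3: the case $\Omega(\mathbf 1_A)=0$.* By (4),
$$0\le\bar\lambda\langle\bar\nu,\bar s-v^*\mathbf 1\rangle=\tau v^*\nu(A)+\sum_{x\in A}\big[-a_x\psi'(\bar s_x)+b_x\psi'(-\bar s_x)\big](\bar s_x-v^*).$$
The terms in $a_x$ are non-positive, because $v^*$ minimises the convex function $\psi$. The terms in $b_x$ tend to zero. So $\nu(A)\ge0$.

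On the other hand, for all $t>0$,
$$\Omega(f)+t\,\nu(A)\le\Omega(f+t\mathbf 1_A)\le\tfrac12\Omega(2f)+\tfrac12\Omega(2t\mathbf 1_A)=\tfrac12\Omega(2f).$$
So $\nu(A)=0$, as claimed.

*Step 4: the case $\Omega(\mathbf 1_A)>0$.* Write $\bar\nu=g+n$, with $g\in\partial\omega(\bar s)$ and $n\in N_C(\bar s)$. Since $C$ is polyhedral, $n\in N_C(v^*\mathbf 1_A)$ for large $c$, and then $n(A)=0$. The vectors $g$ are bounded, and their limit points lie in $\partial\omega(v^*\mathbf 1_A)$. Therefore
$$\bar\nu(A)\to q\,(v^*)^{q-1}\,\Omega(\mathbf 1_A)>0.$$
This limit does not depend on $f$.

Run the construction for $f$, for $\mathbf 1_A$ and for $2\cdot\mathbf 1_A$, with a common $W(c)$. The three runs share the same $\bar\lambda$. By (6), they share the same value of $\nu(A)$. Evaluating the last two with (4),
$$\nu(A)=q\,\Omega(\mathbf 1_A)=q\,2^{q-1}\,\Omega(\mathbf 1_A).$$
So $q=1$, and the Claim follows.

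*Step 5: peel off the level sets.* Put $G(A)=\Omega(\mathbf 1_A)$. Take $f$ and $A$ as in the Claim. Let $\delta$ be the gap between the two smallest values of $f$, and set $f_t=f-t\mathbf 1_A$. If $0\le t<\delta$ and $f_t\in C$, the Claim applies to $f_t$ with the same $A$.

Adding a normal of $C$ to a subgradient gives another subgradient. So the Claim forces $n(A)=0$ for every $n\in N_C(f_t)$. Thus every constraint of $C$ that is active at $f_t$ is constant in $t$. The set $\{t\in[0,\delta):f_t\in C\}$ is therefore both open and closed in $[0,\delta)$, and so $f_t\in C$ for all $t\in[0,\delta]$.

The continuous convex function $t\mapsto\Omega(f_t)$ has subgradient $-G(A)$ at every $t\in[0,\delta)$. Hence
$$\Omega(f)=\Omega(f_\delta)+\delta\,G(A).$$
The scorer $f_\delta$ takes one value fewer than $f$, and keeps its other level sets. By induction, $\Omega=\Omega_G$ on $C$.

If $f\notin C$, the indicator of some level set of $f$ lies outside $C$, so both sides are infinite. Finally, convexity of $\Omega_G$ gives
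$$G(A\cup B)+G(A\cap B)=\Omega_G(\mathbf 1_A+\mathbf 1_B)\le G(A)+G(B).\qquad∎$$

**Proof of Proposition 7.** ($\Leftarrow$) Here $\Omega(s)=\frac12\sum_{\{x,y\}}|Q_{xy}|(s_x-s_y)^2$. Truncating scores to $[-1,1]$ preserves their signs, and increases neither $\Omega$ nor the hinge risk. So the sign patterns of the SVM solutions are those of the minimisers of $-\langle m,s\rangle+\lambda\Omega(s)$ over $[-1,1]^{\mathcal X}$. These are unchanged when $(m,\lambda)$ becomes $(\tau m,\tau\lambda)$.

($\Rightarrow$) Suppose $Q_{xy}>0$ for some $x\ne y$, and take $\lambda$ small.

First, let $y$ be negative with mass $\mu<1/2$, and let $x$ be positive with the remaining mass. Minimising out the other scores leaves a two-point Laplacian penalty $\frac\kappa2(s_x-s_y)^2$, with $\kappa>0$. By the first part, we may solve over $[-1,1]^2$. This gives $s_x=1$ and $s_y=\max(-1,1-\mu/(\lambda\kappa))$. Under noise, $\lambda$ is replaced by $\lambda'/\tau$. Taking $\mu=\lambda\kappa$ shows that path-robustness forces $\lambda'=\tau\lambda$.

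Now let $y$ be negative with mass $\mu=\lambda Q_{yy}$. Let all other instances be positive, with equal masses $M$. Up to scaling and a constant, the noisy objective is the clean one plus $(\rho/\tau)\,\mathbb E(|s(X)|-1)_+$.

Consider $\bar s=\mathbf 1-e_y$. The derivative of the noisy objective in $s_y$ is $\mu-\lambda Q_{yy}=0$. At $z\ne y$ the penalty has derivative $-\lambda Q_{zy}$. The loss there has subdifferential $[-M,M\rho/\tau]$, which contains $\lambda Q_{zy}$ in its interior for small $\lambda$. So $\bar s$ is the unique noisy minimiser, and its error is $\mu/2$.

Let $u$ minimise $\Omega$ subject to $u_y=0$ and $u_z\ge1$ for $z\ne y$. Put $E=u^\top Qu>0$. Raising the $x$-coordinate of $\bar s$ lowers $\Omega$, so $E<Q_{yy}$. For $z\neq y$, optimality gives $(Qu)_z\ge0$, with equality unless $u_z=1$. These coordinates therefore sum to $E$, and so $(Qu)_y=-E$.

Set $t=\min(2,Q_{yy}/E)>1$ and $s=\mathbf 1+t(u-\mathbf 1)$. At $z\neq y$ we have $s_z\ge1$. The penalty derivative $\lambda t(Qu)_z$ lies in $[0,M]$, and vanishes unless $s_z=1$. At $y$ we have $\lambda tE\le\mu$, with equality unless $s_y=-1$. These are the optimality conditions of the clean problem. So $s$ is a clean minimiser. Since $s_y=1-t<0$, its error is $0\ne\mu/2$. ∎

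**Proof of Proposition 8.** By Hoeffding's inequality, two random vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $1/2$ with probability at most $e^{-d/8}$. A union bound gives a set of the stated size.

Assume $\mathbb E\,G(H)<\infty$. The sets of finite cost are closed under unions and intersections. Each singleton is an intersection of sets that $H$ equals with positive probability. So $G$ is finite.

Let $\hat G$ be the multilinear extension of $G$ to $[0,1]^{\mathcal X}$. By submodularity, its mixed second derivatives are non-positive. Hence $\gamma(t)=\hat G(t\mathbf 1)$ is concave, with $\gamma(0)=\gamma(1)=0$ and $\gamma(1/2)=\mathbb E\,G(R)$.

We use Slepian's inequality in the form of Kahane (1986). Let $U,V$ be centred Gaussian vectors with equal variances and $\mathbb EU_xU_y\le\mathbb EV_xV_y$. Let $\Psi$ be smooth with bounded derivatives, and $\partial_x\partial_y\Psi\le0$ for $x\ne y$. Then $\mathbb E\Psi(V)\le\mathbb E\Psi(U)$.

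Take $U_x=\langle g,x\rangle$ and $V_x=(\xi_0+\xi_x)/\sqrt2$, with independent standard Gaussians $\xi$. Let $\Psi$ be $\hat G$ composed with a sigmoid in each coordinate, and let the sigmoids tend to a step. This gives $\mathbb E\,G(\{V>0\})\le\mathbb E\,G(H)$.

Given $\xi_0$, the set $\{V>0\}$ contains each instance independently with a common probability, and that probability is uniform on $[0,1]$. So, by concavity,
$$\mathbb E\,G(H)\ge\int_0^1\gamma(t)\,dt\ge\tfrac12\gamma(1/2).\qquad∎$$

### A.1 Additional helper lemmas

The first lemma uses a heavy instance of small norm, a device from Long and Servedio (2010).

**Lemma 9.** *In the setting of Proposition 1 or 2, suppose a finitely supported measure of total mass $\epsilon$ has unique clean and noisy minimisers $w,\bar w$ that are linearly independent. Then the conclusion of that proposition holds.*

*Proof.* Choose $z$ with $\langle w,z\rangle>0>\langle\bar w,z\rangle$, and add mass $1-\epsilon$ at $(\delta z,+1)$. As $\delta\to0$, the added risk tends to a constant uniformly on bounded sets, and the minimisers stay bounded. They therefore converge to $w$ and $\bar w$. For small $\delta$, the new instance is classified correctly by every clean minimiser and wrongly by every noisy one. ∎

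**Lemma 10.** *Let $\mathcal X$ be finite and $\phi$ a strictly convex potential. Let $\Theta,\Theta':\mathbb R^{\mathcal X}\to[0,\infty]$ be closed, convex and finite at $0$. For $D$ with all $a_x,b_x>0$, let $s$ minimise $L^D_\phi+\Theta$ and let $\bar s$ minimise $L^{\bar D}_\phi+\Theta'$. If $L^D_{01}(s)=L^D_{01}(\bar s)$ for all such $D$, then $s_x=0$ implies $\bar s_x=0$.*

*Proof.* Both objectives are coercive and strictly convex, so their minimisers exist, are unique, and depend continuously on $D$. Suppose $s_x=0<\bar s_x$; the other case is symmetric.

Move a small mass $\delta$ from $a_x$ to $b_x$. This adds $\delta[\phi(-s_x)-\phi(s_x)]$ to the clean objective. The added term is strictly increasing in $s_x$, so the new clean score at $x$ is at most $0$. The new noisy score stays positive.

By (1), the new minimisers satisfy
$$\sum_ym_y(\operatorname{sign}\bar s_y-\operatorname{sign}s_y)=0.$$
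The coefficient of $m_x$ is nonzero, and $m_x$ is the only $m_y$ that varies with $\delta$. There are finitely many sign patterns, so the equation can hold for only finitely many $\delta$. This is a contradiction. ∎
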